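# Minimax Rates for Tuning a Markov Chain by Randomized Rounding: One Transient Run Beats Stationary Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anselmi, Gaujal and Rebuffi tune a serverless auto-scaler with a Kiefer–Wolfowitz scheme that rounds its parameter at random and waits for the system to mix. Its mean squared error decays with exponent $2/3$. We determine how far this can be improved in the worst case over finite chains of any size. We assume a known mixing time $\tau$ and a smooth, strongly convex cost whose minimizer lies well inside one rounding cell. With a budget of $n\tau$ transitions, the optimal error is of order $\min\{n^{-2/3},\,\tau\log n/n\}$. Thus no algorithm improves the exponent before $n\approx(\tau\log\tau)^3$, however often it updates the parameter. Beyond that point, a single uninterrupted run does.

Stationary samples turn out to be a weaker source of information than such a run. Schemes of the Kiefer–Wolfowitz type hold the parameter fixed between restarts and do not record the rounding outcomes. Their optimal error is of order $\min\{n^{-2/3},\,\tau\log^2 n/n\}$, even if they can buy exact stationary samples for $\tau$ transitions each. With $p$ parameters, and $n$ above a fixed power of $p\tau$, they lose a factor of order $\log n\cdot\min\{p,\sqrt{p\log n}\}$. All bounds are tight up to absolute constants.

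## I. Introduction

### A. Tuning an Auto-scaler

When a job finds no idle server, a serverless platform starts a new one. Anselmi, Gaujal and Rebuffi [1] propose to start a reserve of extra servers as well, and to learn its size online. The size is a real number, rounded at random to a neighbouring integer each time it is used. The goal is to minimize the stationary cost of a Markov chain whose transition probabilities are unknown.

Their method adapts the scheme of Kiefer and Wolfowitz [2]. It restarts the chain, holds the parameter fixed until the chain has nearly mixed, and uses the final cost as a stationary sample. Theorem 2 of [1] gives a mean squared error $O(k^{-2/3})$ after $k$ iterations, with the difference width $k^{-1/6}$ used in its proof. For mixing time $\tau$, these iterations take about $k\tau\log k$ transitions. A budget of $n\tau$ transitions therefore gives an error $O((\log n/n)^{2/3})$.

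### B. Addressed Problem

We ask whether this rate is the best possible, and whether an optimizer should aim for stationary samples at all. In [1], their unavailability is treated as the main obstacle, and simulations suggest that updating without waiting for stationarity fails.

### C. Stochastic Optimization Background

With independent noise, the exponent $2/3$ is optimal for three times differentiable functions [3], and higher smoothness permits exponents close to one [4]. For quadratic functions on a ball in dimension $p$, the optimal error is of order $p^2/n$ [5]. With Markovian noise that does not depend on the parameter, the optimal complexity is linear in $\tau$, both with gradients [6] and with one-point function values [7].

These results do not settle our question. Under randomized rounding, the transition matrix is *affine* in the parameter. The hard functions of [3] cannot simply be written into it, and any fine structure of the cost must be produced by the memory of the chain.

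Randomization also makes likelihood-ratio gradient estimators available [8], [9], [10]. Vemula, Sun and Bagnell [11] compare such methods with parameter perturbation, and Cesani, Papini and Restelli [12] study the optimal number of trajectories for policy gradient methods. We know of no earlier matching bounds in $\tau$, $p$ and $n$ for either kind of method in the present setting.

### D. Novelty of the Approach: The Chain as an Estimator

Our lower bounds use a chain that remembers about $\tau\log n$ rounding outcomes and computes a statistic of them. If the optimizer sees these outcomes, the statistic itself must be small to escape detection. Otherwise, only its expectation must be small, which permits much sharper perturbations of the cost.

Several tools are borrowed. The single-run estimator is a truncated, centred likelihood-ratio estimator in the tradition of [8]–[10]. Random sign perturbations are due to Spall [13]. Unbiased estimation of approximating polynomials comes from functional estimation [14], and the second-moment computation for random signs comes from signal detection [15]. Hiding a chain behind many randomly labelled states is familiar in reinforcement learning [16].

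### E. Summary of the Contribution

Theorem 1 gives the minimax error for one parameter and every budget, both for unrestricted algorithms and for those of the Kiefer–Wolfowitz type. Theorem 2 does the same for $p$ parameters and budgets above a fixed power of $p\tau$. Both hold under the mixing and regularity assumptions of Section III-B. The main new ingredients are the lower bounds and a stationary-sample estimator whose error grows as $p^{3/2}$, up to logarithms.

### F. Organization

Section II defines the model. Section III presents the algorithms and the results, and Section IV relates them to auto-scaling. The proofs are in the Appendix.

## II. Framework

### A. Markov Model

We rescale the interval between two consecutive integers to $[-1,1]$ and allow $p$ parameters, so that $\theta\in\Theta=[-1,1]^p$.

Let $\mathcal X$ be a finite set, with an unknown transition matrix $P_\xi$ for each $\xi\in\{-1,1\}^p$. A step with parameter $\theta$ draws a vector $\xi$ of independent *coins* with means $\theta_1,\dots,\theta_p$, and then moves according to $P_\xi$. Its transition matrix is

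$$P_\theta=\sum_{\xi}\Big(\prod_{j=1}^p\frac{1+\xi_j\theta_j}{2}\Big)P_\xi .$$

Let $m_\theta$ be its stationary law. Given a cost $G:\mathcal X\to[-1,1]$ and a penalty $b\in C^3$, the objective is

$$f(\theta)=b(\theta)+\varphi(\theta),\qquad \varphi(\theta)=\sum_x m_\theta(x)G(x).$$

### B. Stochastic Optimization Problem

An algorithm knows $\mathcal X$, $G$, $b$ and two integers $\tau\ge4$ and $n\ge2$. The chain begins in a state $x_{\rm start}$. The algorithm spends at most $n\tau$ on the following operations, which it may choose adaptively and at random.

1. **Step** (price $1$). Choose $\theta$, make one step, and observe the coins and the new state.
2. **Restart** (free). Return the chain to $x_{\rm start}$.
3. **Stationary draw** (price $\tau$). Choose $\theta$ and observe an independent sample from $m_\theta$. The running chain is unaffected.

It then returns $\hat\theta\in\Theta$.

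**Definition 1.** An algorithm is *single-run* if it uses only steps. It is of *Kiefer–Wolfowitz (KW) type* if it ignores the coins and changes the parameter of the running chain only at restarts.

Algorithm 2 of [1] is of KW type for every choice of step sizes, difference widths and episode lengths. So is every algorithm that uses only stationary draws.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## III. Optimal Algorithms and Matching Lower Bounds

### A. Description of the Algorithms

Let $\Theta_0=\{|\theta|\le1/4\}$ and $\ell=\lceil2\log n\rceil$. All our algorithms share one outer loop. If $n$ is below a suitable absolute constant $n_0$, they return $0$ instead.

> **Algorithm 1.** Set $\theta^{(0)}=0$ and $K=\lceil\frac12\log_2n\rceil$. For $k=1,\dots,K$:
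>
> 1. Compute an estimate $D$ of $\nabla f(\theta^{(k-1)})$ with budget $N_k\tau$, where $N_k=\lfloor n2^{k-K-1}\rfloor$.
> 2. Let $\theta^{(k)}$ be the projection of $\theta^{(k-1)}-D/2$ onto $\Theta_0$.
>
> Return $\theta^{(K)}$.

We use three estimators of $\nabla f(\theta)$, each with budget $N\tau$. A *block* is a sequence of $\tau$ consecutive steps.

**Estimator 1 (central difference, $p=1$).** Let $\delta=n^{-1/6}/2$. Estimate each of $\varphi(\theta\pm\delta)$ by averaging $G$ over $\lfloor N/2\rfloor$ stationary draws, or over the final states of $\lfloor N/2\rfloor$ consecutive blocks. Add $b(\theta\pm\delta)$ and form the difference quotient.

**Estimator 2 (single run).** Let $M=\lfloor N/3\rfloor$, and run $3M$ blocks with parameter $\theta$ from the current state. The *score* $\sigma_t$ of step $t$ has entries

$$\sigma_{t,j}=\frac{\xi_{t,j}}{1+\xi_{t,j}\theta_j}.$$

Let $Y_k$ be the final state of block $k$, and $S_k$ the sum of its scores. Put $Z_k=S_{k-\ell+1}+\dots+S_k$ and $\hat\varphi=M^{-1}\sum_{k\le M}G(Y_k)$. Return

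$$D=\nabla b(\theta)+\frac1M\sum_{k=2M+1}^{3M}\big(G(Y_k)-\hat\varphi\big)Z_k .$$

**Estimator 3 (stationary draws).** Let $d=2\ell$ and, for $1\le k\le 2d$,

$$\delta^2=\frac{\sqrt{p\ell}+\ell}{32\,p\tau\ell},\qquad x_k=\frac{(2k-1)\pi}{2d},\qquad \pi_k=\frac1{4d^2\sin^2(x_k/2)} .$$

The $\pi_k$ sum to one. Draw $k$ from $(\pi_k)$, draw $U$ uniformly from $\{-1,1\}^p$, and draw $X$ from $m_{\theta+\delta\sin(x_k)U}$. Return $\nabla b(\theta)$ plus the average of $N$ independent copies of

$$(-1)^{k+1}\frac d\delta\,G(X)\,U .$$

### B. Convergence Results

Our assumptions are those of [1], adapted to one rounding cell and with the constants fixed.

**Assumption 1 (Uniform mixing).** For all $\theta\in\Theta$, $x\in\mathcal X$ and $t\ge0$,

$$\sum_y|P_\theta^t(x,y)-m_\theta(y)|\le6e^{-t/\tau}.$$

**Assumption 2 (Regularity and strong convexity).** On $\Theta$, the function $f$ is $C^3$, satisfies $I\preceq\nabla^2f\preceq3I$, and has third derivative of operator norm at most $1$. Its minimizer $\theta^*$ lies in $\Theta_0$.

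Define

$$\mathcal R_{\rm all}=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E|\hat\theta-\theta^*|^2,$$

where the supremum is over all instances satisfying Assumptions 1 and 2, with no bound on $|\mathcal X|$. Define $\mathcal R_{\rm KW}$ by restricting the infimum to algorithms of KW type.

**Theorem 1.** *Let $p=1$. For all $\tau\ge4$ and $n\ge2$,*

$$\mathcal R_{\rm all}\asymp\min\Big\{n^{-2/3},\ \frac{\tau\log n}{n}\Big\},\qquad \mathcal R_{\rm KW}\asymp\min\Big\{n^{-2/3},\ \frac{\tau\log^2 n}{n}\Big\}.$$

With several parameters, the gap also grows with the dimension.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for all $p\ge1$, $\tau\ge4$ and $n\ge(p\tau)^{C_0}$,*

$$\mathcal R_{\rm all}\asymp\frac{p\,\tau\log n}{n},\qquad \mathcal R_{\rm KW}\asymp\frac{p\,\tau\log^2n}{n}\,\min\big\{p,\sqrt{p\log n}\big\}.$$

In both theorems, Algorithm 1 attains the order of $\mathcal R_{\rm all}$ on a single run. It attains the order of $\mathcal R_{\rm KW}$ with stationary draws alone.

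## IV. Application to Auto-scaling

### A. Scope of the Results

Between two consecutive integer reserves, the uniformized chain simulated in Section IV-D of [1] has the form of Section II-A with $p=1$. The uniform mixing assumption of [1] implies Assumption 1 for a suitable $\tau$. Our upper bounds therefore apply to that chain whenever its rescaled cost satisfies Assumption 2. We do not treat optima at or near an integer reserve.

The lower bounds concern the general framework. Our hard chains have very large state spaces with uninformative labels, and they are not auto-scaling chains. An algorithm that exploits the four-rate structure of the model in [1] may do better.

### B. Comparing with Fast Updates

The lower bound on $\mathcal R_{\rm all}$ allows a new parameter at every transition. Hence, for $n$ up to order $(\tau\log\tau)^3$, no update schedule improves the worst-case guarantee of [1] by more than a factor of order $(\log n)^{2/3}$.

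For larger budgets $T=n\tau$, the optimal error is of order

$$\frac{\tau^2\log(T/\tau)}{T}.$$

The dependence on $\tau$ is quadratic, in contrast with [6], [7], and the logarithm cannot be removed. Algorithm 1 reaches this error with only $O(\log n)$ updates. Its advantage over KW-type schemes comes from recording the coins and measuring the transient response to them.

## Appendix: Proofs of the Main Results

### A. Preliminaries

For $n<n_0$ the upper bounds are trivial, so we assume $n\ge n_0$ in parts A and B.

For $|\theta|<1/2$, the variables $\sigma_{t,j}$ are independent and centred, with variance $v_j=1/(1-\theta_j^2)\le2$. Differentiating the probability of a coin sequence gives

$$\partial_j(P_\theta^th)(x)=\mathbb E_x\Big[h(X_t)\sum_{i\le t}\sigma_{i,j}\Big]\tag{1}$$

for every $h:\mathcal X\to\mathbb R$. Write $A=P_\theta^\tau$.

**Lemma 1.** *For $|\theta|<1/2$, $x\in\mathcal X$ and $k\ge0$,*

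$$|\partial_j(A^kG)(x)-\partial_j\varphi(\theta)|\le C\sqrt\tau\,e^{-k/2}.$$

*In particular, $|\partial_j\varphi(\theta)|\le C\sqrt\tau$.*

*Proof.* By (1) and Cauchy–Schwarz, $\|(\partial_jA)h\|_\infty\le\sqrt{2\tau}\,\|h-a\|_\infty$ for every constant $a$. By Assumption 1, the function $u_r=(\partial_jA)A^rG$ therefore satisfies $\|u_r\|_\infty\le C\sqrt\tau e^{-r}$. The product rule gives

$$\partial_j(A^kG)=\sum_{r<k}A^{k-1-r}u_r .$$

Using Assumption 1 again, the $r$th term is within $C\sqrt\tau e^{-k}$ of the constant $m_\theta u_r$. So the sum is within $C\sqrt\tau(k+1)e^{-k}$ of $\sum_{r\ge0}m_\theta u_r$. This convergence is uniform in $\theta$, and $A^kG\to\varphi$. The limit is therefore $\partial_j\varphi$. ∎

**Lemma 2.** *Suppose that, for all $\theta\in\Theta_0$ and $\sqrt n/4\le N\le n$, an estimator satisfies $\mathbb E|D-\nabla f(\theta)|^2\le V/N$ from every initial state. Then Algorithm 1 has mean squared error at most $C(V+1)/n$.*

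*Proof.* We have $\sum_kN_k\le n$ and $N_k\ge n2^{k-K-2}\ge\sqrt n/4$. By Assumption 2, the map $\theta\mapsto\theta-\nabla f(\theta)/2$ fixes $\theta^*$ and is $\frac12$-Lipschitz. Hence $e_k=\|\theta^{(k)}-\theta^*\|_2$ satisfies $e_k\le\frac12e_{k-1}+\frac12\sqrt{V/N_k}$. It follows that

$$e_K\le2^{-K}+\sqrt{V/n}\,\sum_{k\le K}2^{(k-K)/2}\le C\sqrt{(V+1)/n}.\qquad∎$$

### B. Upper Bounds

**Estimator 1.** Assumption 1 gives $|\mathbb E(G(Y_k)-\varphi)(G(Y_{k+r})-\varphi)|\le12e^{-r}$. Thus, from any initial state,

$$\mathbb E\Big(\frac1M\sum_{k\le M}G(Y_k)-\varphi\Big)^2\le\frac CM.\tag{2}$$

The same bound holds for stationary draws. By Taylor's formula, the mean squared error of Estimator 1 is at most $C(\delta^4+1/(N\delta^2))\le Cn^{1/3}/N$. Lemma 2 now gives both $n^{-2/3}$ bounds.

**Lemma 3.** *Estimator 2 satisfies the hypothesis of Lemma 2 with $V=Cp\tau\ell$.*

*Proof.* Fix a coordinate $j$. Since $n\ge n_0$, we have $M\ge\ell$.

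We first replace $\hat\varphi$ by $\varphi$. The variables $Z_k$ with $k>2M$ involve only coins drawn after block $M$, so they are independent of $\hat\varphi$. Each $S_i$ occurs in at most $\ell$ of them. By (2), the replacement changes $D_j$ by a term whose second moment is at most

$$\frac CM\cdot\frac{\tau\ell^2}{M}\le\frac{C\tau\ell}M.$$

Now let $W_k=(G(Y_k)-\varphi)Z_{k,j}-\partial_j\varphi$, so that $\|W_k\|_2\le C\sqrt{\tau\ell}$. Let $\mathcal F_k$ be the history up to the end of block $k$. For $0\le r\le\ell$, identity (1) gives

$$\mathbb E[W_k\mid\mathcal F_{k-r}]=\big(A^rG(Y_{k-r})-\varphi\big)\sum_{i=k-\ell+1}^{k-r}S_{i,j}+\partial_j(A^rG)(Y_{k-r})-\partial_j\varphi .$$

By Assumption 1 and Lemma 1, this has $L^2$ norm at most $C\sqrt{\tau\ell}\,e^{-r/2}$. Using the tower property when $r>\ell$, we obtain

$$|\mathbb E\,W_{k-r}W_k|\le C\tau\ell\,e^{-\min(r,\ell)/2}.$$

The average of the $M$ variables $W_k$ therefore has second moment at most $C\tau\ell(1/M+e^{-\ell/2})$. Since $e^{-\ell/2}\le1/n$, summing over $j$ proves the claim. ∎

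**Lemma 4.** *Estimator 3 satisfies the hypothesis of Lemma 2 with*

$$V=\frac{Cp^2\tau\ell^3}{\sqrt{p\ell}+\ell}.$$

*Proof.* We have $(4\delta)^2\le1/\tau\le1/4$, so all queried parameters lie in $\Theta$. Let $L=\tau\ell$ and $\varphi_L(\theta)=P_\theta^LG(x_{\rm start})$. This polynomial is within $6e^{-\ell}$ of $\varphi$ on $\Theta$. Fix $j$ and set

$$h(s)=\mathbb E_U[U_j\,\varphi_L(\theta+sU)],\qquad\text{so that}\qquad h'(0)=\partial_j\varphi_L(\theta).$$

*Step 1: a bound in the complex plane.* A change of measure gives the polynomial identity

$$\varphi_L(\theta+sU)=\mathbb E_\theta[G(X_L)\Lambda_U],\qquad \Lambda_U=\prod_{t\le L}\prod_{i\le p}(1+sU_i\sigma_{t,i}).$$

Let $U'$ be an independent copy of $U$. For complex $|s|\le4\delta$, Cauchy–Schwarz gives

$$|h(s)|^2\le\mathbb E_\theta\big|\mathbb E_U[U_j\Lambda_U]\big|^2=\mathbb E\Big[U_jU_j'\prod_{i\le p}\big(1+|s|^2v_iU_iU_i'\big)^L\Big]\le\cosh(2L|s|^2)^p.$$

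Here $2L|s|^2\le\sqrt{\ell/p}+\ell/p$. Since $\log\cosh x\le\min(x^2/2,x)$ for $x\ge0$, we get $|h(s)|\le e^\ell$.

By Cauchy's estimates, on $[-\delta,\delta]$ the function $h$ differs from its Taylor polynomial of degree $d=2\ell$ by at most $e^\ell4^{-d}\le e^{-\ell}$.

*Step 2: numerical differentiation.* M. Riesz's interpolation formula [17, Ch. X] states that $\sum_k\pi_k=1$ and that every trigonometric polynomial $u$ of degree at most $d$ satisfies

$$u'(0)=d\sum_{k=1}^{2d}(-1)^{k+1}\pi_k\,u(x_k).$$

Apply it to the Taylor polynomial evaluated at $\delta\sin x$. Together with Lemma 1, it shows that the bias of $D_j$ is at most $7(d/\delta)e^{-\ell}+C\sqrt\tau e^{-\ell/2}$. The variance of $D_j$ is at most $(d/\delta)^2/N$.

Since $(d/\delta)^2\ge\tau$ and $e^{-\ell}\le1/N$, we may take $V=Cp(d/\delta)^2$, which is the claim. ∎

Lemmas 2–4 give all the remaining upper bounds, because $p\ell/(\sqrt{p\ell}+\ell)\asymp\min\{p,\sqrt{p\ell}\}$.

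### C. A Family of Hard Chains

Let $\psi_1,\dots,\psi_p$ be real functions of $L$ coin vectors, and let $\phi_j(\theta)=\mathbb E_\theta\psi_j$. Given $\eta>0$ and $v\in\{-1,1\}^p$, put

$$\varphi_v=\eta\sum_jv_j\phi_j,\qquad \kappa=(1-2/\tau)^L\ge e^{-4L/\tau},\qquad \gamma=\frac\eta\kappa\max\sum_j|\psi_j| .$$

Also put

$$\Sigma_{\rm all}=\max\sum_j\psi_j^2,\qquad \Sigma_{\rm KW}=\max_{\theta\in\Theta}\sum_j\phi_j(\theta)^2\le\Sigma_{\rm all}.$$

**Proposition 1.** *Let $\bullet$ stand for "all" or "KW". Suppose that $\nabla\phi_j(0)=\Omega e_j$ for every $j$, where $\Omega>0$ and $e_j$ is the $j$th unit vector. Suppose also that:*

1. *the derivatives of orders $1,2,3$ of every $\varphi_v$ have norm at most $1/4$ on $\Theta$;*
2. *$L\gamma\le1/8$ and $\kappa L\gamma^2\le1/(48\sqrt n)$;*
3. *$\eta^2\Sigma_\bullet\le p/(144n)$.*

*Then $\mathcal R_\bullet\ge p\eta^2\Omega^2/64$.*

*Proof.* *Step 1: the chain.* A state consists of a register holding at most $L$ coin vectors and a bit $B\in\{-1,1\}$. We set $G=B$ and $b(\theta)=|\theta|^2$. The initial state has an empty register and $B=1$. Let $g_v=(\eta/\kappa)\sum_jv_j\psi_j$, so that $|g_v|\le\gamma$. A step has two independent stages.

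- With probability $2/\tau$, the register is *erased*. Otherwise the current coin vector is appended, and only the last $L$ vectors are kept.
- With probability $2/\tau$, a *read* occurs. The bit is then redrawn, with mean $g_v(\text{register})$ if the register is full and mean $0$ otherwise.

Two copies driven by the same randomness coincide once an erasure has been followed by a read. They still differ at time $t$ with probability at most $2(1-2/\tau)^{\lfloor t/2\rfloor}\le3e^{-t/\tau}$. This proves Assumption 1.

In stationarity the register is full with probability $\kappa$, independently of the coins. The objective is thus $f_v=|\theta|^2+\varphi_v$. By condition 1 and strong convexity, its minimizer satisfies

$$|\theta_v^*|\le|\nabla\varphi_v(0)|=\eta\Omega\sqrt p\le1/4,$$

and Assumption 2 holds. Since $2\theta_v^*=-\nabla\varphi_v(\theta_v^*)$,

$$\big|\theta_v^*+\tfrac12\eta\Omega v\big|=\tfrac12\big|\nabla\varphi_v(\theta_v^*)-\nabla\varphi_v(0)\big|\le\tfrac18\eta\Omega\sqrt p.\tag{3}$$

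*Step 2: hiding the states.* Add to the state a tag in $\{1,\dots,J\}$, redrawn uniformly at every step, and give $x_{\rm start}$ the tag $1$. Relabel the states by a uniformly random permutation that preserves $G$ and fixes $x_{\rm start}$. Every resulting instance satisfies both assumptions and has objective $f_v$.

Steps and stationary draws reveal at most $n\tau$ states. With probability at least $1-(n\tau)^2/J$, their tags are distinct and different from $1$. Expose the permutation only as states are observed. Until a tag repeats, each label is uniform among the unused labels with the same cost, so it can be simulated from that cost alone.

The loss is bounded, so we may let $J\to\infty$. It therefore suffices to treat algorithms that see $B$ in place of the state. We also reveal to them which steps are reads.

*Step 3: the information in one observation.* Given the observed past, only a freshly drawn bit has a law that depends on $v$. Such bits come from reads and stationary draws, and their expected number is at most $2n$.

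A stationary draw has mean $\varphi_v(\theta)$. A read made fewer than $L$ steps after the start or a restart has mean $0$.

Consider any other read. Let $\mathcal H$ collect the unobserved variables of the last $L$ steps: the erasure indicators and, for KW type, the coins. The joint probability of the observed past and all unobserved variables is a product of three parts:

- the prior probability of $\mathcal H$;
- a factor that does not involve $\mathcal H$;
- at most $L$ factors in $[1-\gamma,1+\gamma]$, one for each earlier read in these $L$ steps.

The posterior density of $\mathcal H$ with respect to its prior thus lies between $(\frac{1-\gamma}{1+\gamma})^L$ and its inverse. As $L\gamma\le1/8$, it is within $4L\gamma$ of $1$.

Under the prior, the register is full with probability $\kappa$. So the conditional mean of the new bit is within $4\kappa L\gamma^2\le1/(12\sqrt n)$ of

$$\eta\sum_jv_j\psi_j(\text{last }L\text{ coin vectors})\quad\text{or}\quad\eta\sum_jv_j\phi_j(\theta),$$

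for unrestricted and KW-type algorithms respectively. The second case uses that $\theta$ has been constant since the last restart.

*Step 4: Assouad's argument* (see [18]). Let $v^j$ be $v$ with its $j$th sign flipped. For any fresh bit, the squared differences between its conditional means under $v$ and $v^j$ sum over $j$ to at most

$$8\eta^2\Sigma_\bullet+\frac{8p}{144n}\le\frac p{9n}.$$

Two signs with means $\mu,\mu'\in[-\frac18,\frac18]$ have Kullback–Leibler divergence at most $2(\mu-\mu')^2$. By the chain rule, the laws $\mathbb P_v$ of the whole interaction satisfy

$$\sum_j{\rm KL}(\mathbb P_v\,\|\,\mathbb P_{v^j})\le p/2 .$$

By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_v$ and $\mathbb P_{v^j}$ is at most $1/2$ on average over $j$.

For uniform $v$, the signs of $-\hat\theta$ therefore differ from $v$ in at least $p/4$ coordinates in expectation. Hence $\|\hat\theta+\frac12\eta\Omega v\|_2\ge\frac14\eta\Omega\sqrt p$. Combining this with (3) completes the proof. ∎

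### D. Lower Bounds for Unrestricted Algorithms

Assume $p\le n^{1/24}$. This covers Theorem 1, and also Theorem 2 when $C_0\ge24$. Take

$$L=\Big\lceil\min\Big\{\frac{\tau\log n}{48},\,n^{1/3}\Big\}\Big\rceil,\qquad \omega=L^{-1/2},\qquad \psi_j=\sin\Big(\omega\sum_{t\le L}\xi_{t,j}\Big),\qquad \eta=\frac c{\sqrt n}.$$

Then $\phi_j(\theta)={\rm Im}(\cos\omega+i\theta_j\sin\omega)^L$. Its $k$th derivative is at most $L^{k/2}$ in absolute value, and

$$\Omega=L\sin\omega\,\cos^{L-1}\omega\ge\sqrt L/4 .$$

The first three derivatives of $\varphi_v$ have norms at most $\eta\sqrt{pL}$, $\eta L$ and $\eta L^{3/2}$. Moreover, $L\le2n^{1/3}$, $\kappa^{-1}\le e\,n^{1/12}$ and $\gamma\le p\eta/\kappa$. Therefore

$$L\gamma\le2ec\,p\,n^{-1/12},\qquad \kappa L\gamma^2\le2ec\,p^2n^{-1/12}\eta .$$

Finally, $\Sigma_{\rm all}\le p$. All conditions of Proposition 1 hold for small $c$, and so

$$\mathcal R_{\rm all}\ge c\,p\min\{\tau\log n/n,\ n^{-2/3}\}.$$

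For $n\ge(p\tau)^{C_0}$ with $C_0$ large, the first term is the minimum. This proves the lower bounds on $\mathcal R_{\rm all}$ in both theorems. ∎

### E. Lower Bound for KW Type in Theorem 1

Here $p=1$. Let $\lambda=1+(\log n)/100$ and

$$L_0=\lceil\min\{\tau\lambda,n^{1/3}\}\rceil,\qquad \Omega=\min\{\sqrt\tau\lambda,n^{1/6}\},\qquad \omega=\Omega/L_0 .$$

Then $\omega\le1$ and $L_0\omega^2\le\lambda$. With $L=3L_0$, define

$$\psi={\rm Im}\prod_{t\le L_0}(1+i\omega\xi_{3t})\Big(1-\frac{\omega^2}2\xi_{3t-1}\xi_{3t-2}\Big).$$

We have $|\psi|\le e^{\lambda}$ and $\phi={\rm Im}\,w^{L_0}$, where $w(\theta)=(1+i\omega\theta)(1-\omega^2\theta^2/2)$. On $[-1,1]$, $|w|\le1$ and $|w^{(k)}|\le C\omega^k$. Consequently $\Sigma_{\rm KW}\le1$, $\phi'(0)=\Omega$, and $|\phi^{(k)}|\le C\Omega^k$ for $k\le3$.

Take $\eta=c/\sqrt n$. Conditions 1 and 3 hold for small $c$, since $\Omega\le n^{1/6}$. Condition 2 follows from

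$$Le^{2\lambda}/\kappa\le Cn^{1/3}e^{14\lambda}\le C\sqrt n.$$

Proposition 1 gives $\mathcal R_{\rm KW}\ge c\,\Omega^2/n$, which completes the proof of Theorem 1. ∎

### F. Lower Bound for KW Type in Theorem 2

We build $\phi_j$ from a radial Chebyshev polynomial, and suppress its growth with a test of the hypothesis $\theta=0$. Let $d$ be an odd positive integer and $C_3\ge1$ an absolute constant, both chosen below. Put

$$L_0=\tau d,\qquad R^2=C_3\frac{\sqrt{pd}+d}{L_0},\qquad r=\frac{|\theta|}R,\qquad Q(\theta)=\pm\frac{T_d(r)}r,$$

where $T_d$ is the Chebyshev polynomial and the sign makes $Q(0)=d$. Since $d$ is odd,

$$Q(\theta)=\sum_{k\le(d-1)/2}a_k\Big(\frac{\theta\cdot\theta}{R^2}\Big)^k,\qquad \sum_k|a_k|=|T_d(i)|\le3^d .$$

**Lemma 5.** *There is a function $\hat Q$ of $L_0$ coin vectors such that, for all $\theta\in\Theta$,*

$$\mathbb E_\theta\hat Q=Q(\theta),\qquad \|\hat Q\|_2\le C_2^d\max(1,r)^{d-1}.$$

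*The absolute constant $C_2\ge1$ does not depend on $C_3$.*

*Proof.* In each monomial of $Q$, replace $\theta_j^k$ by $\binom{L_0}k^{-1}E_k(\xi_{\cdot,j})$, where $E_k$ is the $k$th elementary symmetric polynomial. Call the result $\hat Q$. For every $\theta$,

$$\hat Q=\sum_\alpha\frac{\partial^\alpha Q(\theta)}{\alpha!}\prod_j\binom{L_0}{\alpha_j}^{-1}E_{\alpha_j}(\xi_{\cdot,j}-\theta_j).$$

Indeed, as polynomials in real variables, both sides are multi-affine and symmetric in each column $\xi_{\cdot,j}$, and they agree when every column is constant.

The terms of this sum are orthogonal under $\mathbb P_\theta$, and the constant term is $Q(\theta)$. Since $\alpha_j\le d\le L_0/2$, we have $\binom{L_0}{\alpha_j}\ge(L_0/2)^{\alpha_j}/\alpha_j!$. With $s^2=2/L_0$, this gives

$$\mathbb E_\theta\hat Q^2\le\sum_\alpha\frac{|\partial^\alpha Q(\theta)|^2}{\alpha!}s^{2|\alpha|}=\mathbb E|Q(\theta+s\zeta)|^2 .$$

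Here $|\alpha|=\sum_j\alpha_j$, and $\zeta$ has independent standard complex Gaussian entries. The equality holds because the monomials $\zeta^\alpha$ are orthogonal, with squared norms $\alpha!$.

The variables $\zeta_j^2$ are independent, centred and sub-exponential. Bernstein's inequality [19, Sec. 2.8] gives $\|\sum_j\zeta_j^2\|_{2k}\le C(\sqrt{pk}+k)$. Also, $\|\theta\cdot\zeta\|_{2k}\le|\theta|\sqrt k$. For $1\le k\le d$, it follows that

$$\Big\|\sum_j(\theta_j+s\zeta_j)^2\Big\|_{2k}\le2|\theta|^2+Cs^2(\sqrt{pd}+d)\le CR^2\max(1,r^2).$$

The triangle inequality and $\sum_k|a_k|\le3^d$ finish the proof. ∎

**Lemma 6.** *Let $\bar\xi,\bar\xi'$ be the averages of two independent batches of $L_0$ coin vectors, and let $\Psi(\theta)=\mathbb P_\theta(\bar\xi\cdot\bar\xi'\le0)$. Then $\Psi(0)\ge1/2$. If $C_3$ is large enough, then $\Psi(\theta)\le(C_2r)^{-d}$ whenever $r\ge1$.*

*Proof.* The first claim follows by symmetry. By Hoeffding's lemma, the moment generating function of $\bar\xi$ is at most that of $\mathcal N(\theta,I/L_0)$. We may therefore replace the two averages by Gaussian vectors, one at a time. For $0<\lambda\le1/2$, this gives

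$$\Psi(\theta)\le\mathbb Ee^{-\lambda L_0\bar\xi\cdot\bar\xi'}\le(1-\lambda^2)^{-p/2}e^{-\lambda L_0|\theta|^2/(1+\lambda)}\le e^{p\lambda^2-\lambda L_0|\theta|^2/2}.$$

For $\lambda=\frac12\min(1,\sqrt{d/p})$, the exponent is at most $d(1-C_3r^2)/4$. It suffices to take $C_3=5+4\log C_2$. ∎

We now apply Proposition 1 with $L=3L_0+1$, so that $\kappa^{-1}\le e^{13d}$. Let $H=2C_2^{2d}$. Use the first coin vector and three further disjoint batches to define

$$\psi_j=\frac{\xi_{1,j}}R\ \hat Q\,\mathbf 1\{|\hat Q|\le H\}\ \mathbf 1\{\bar\xi\cdot\bar\xi'\le0\}.$$

Writing $\tilde Q(\theta)=\mathbb E_\theta[\hat Q\,\mathbf 1\{|\hat Q|\le H\}]$, we have $\phi_j=\theta_j\tilde Q\Psi/R$.

For $r\le1$, Lemma 5 gives $|\tilde Q-Q|\le\mathbb E\hat Q^2/H\le1/2$. Hence $r|\tilde Q|\le|T_d(r)|+1/2\le3/2$. For $r\ge1$, Lemmas 5 and 6 give $r|\tilde Q|\Psi\le1$. Therefore

$$\Sigma_{\rm KW}\le\frac94,\qquad \nabla\phi_j(0)=\Omega e_j,\qquad \Omega=\frac{\tilde Q(0)\Psi(0)}R\ge\frac d{4R}.$$

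Take $\eta=\sqrt{p/n}/18$, which ensures condition 3. Let $d$ be the largest odd integer with $He^{13d}\le n^{1/8}$. For $C_0$ large, $d$ is positive and $d\asymp\log n$. Since $1/R\le\sqrt\tau$,

$$\gamma\le p^{3/2}\tau^{1/2}n^{-3/8}.$$

If each of the $pL$ coins is given its own mean, $\varphi_v$ extends to a multi-affine function bounded by $\gamma$ on $[-1,1]^{pL}$. All mixed partial derivatives of such a function are bounded by $\gamma$. So the $k$th derivative of $\varphi_v$ has norm at most $\gamma(pL)^k$.

As $L\le C\tau\log n$, conditions 1 and 2 hold for $n\ge(p\tau)^{C_0}$, once $C_0$ is a large enough absolute constant. Proposition 1 now yields

$$\mathcal R_{\rm KW}\ge c\,\frac{p^2d^2}{nR^2}\asymp\frac{p^2\tau d^3}{n(\sqrt{pd}+d)}\asymp\frac{p\,\tau\log^2n}n\min\big\{p,\sqrt{p\log n}\big\}.$$

This completes the proof of Theorem 2. ∎
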